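\documentclass[10pt,onecolumn,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{alg}{Algorithm}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{Optimal Complexity of the Robust Pareto Front of Uncertain Multiobjective Optimization Problems via a Multilevel Secant Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many evaluations are needed to compute, to accuracy $\eps$, the whole Pareto front of the objective-wise worst case counterpart of an uncertain problem with $m$ strongly convex objectives, $n$ variables and an arbitrary uncertainty set. If the scenario functions have $s$ bounded derivatives and an evaluation returns derivatives up to order $q$, $1\le q<s$, the answer is
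\[
\min_{q<\sigma\le s}\Big(n^{\binom{\sigma-q}{2}}\,\eps^{-(m-1)}\Big)^{1/\sigma}.
\]
This holds up to a constant factor when $s\le q+2$ and up to one logarithmic factor otherwise, for deterministic and for randomized algorithms. Thus the classical exponent $(m-1)/2$ can be lowered to $(m-1)/s$, although the robust objectives and their efficient set are nonsmooth and no nondegeneracy is assumed. With bounded third derivatives, Hessian evaluations give the complexity $\Theta(\eps^{-(m-1)/3})$, and doing without them costs exactly a factor of order $\min\{n^{1/3},\eps^{-(m-1)/6}\}$. The upper bound is attained by a multilevel secant method that shares its derivative approximations along the front. The lower bound uses robust problems whose efficient set turns in new directions at several scales.
\end{abstract}

\section{Introduction}
A deterministic multiobjective optimization problem asks to minimize $m\ge2$ functions at once:
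\[
P:\quad \min_{x\in\R^n}\ \big(\zeta_1(x),\dots,\zeta_m(x)\big).
\]
Its solution is a set of trade-offs, the Pareto front. Steepest descent, Newton and quasi Newton methods for $P$ were given by Fliege and Svaiter (2000), Fliege et al.\ (2009) and Povalej (2014). One run of such a method produces one point.

If the objectives depend on a scenario $\xi$ that is only known to lie in a set $U$, we have an uncertain problem $P(U)$ with objectives $\zeta_j(x,\xi)$. Its objective-wise worst case robust counterpart is
\begin{equation}\label{RC}
RC:\quad \min_{x\in\R^n}F(x)=\big(F_1(x),\dots,F_m(x)\big),\qquad F_j(x)=\sup_{\xi\in U}\zeta_j(x,\xi);
\end{equation}
see Kuroiwa and Lee (2012) and Ehrgott et al.\ (2014). When the suprema are attained, weakly efficient points of $RC$ are robust weakly efficient for $P(U)$. We call the Pareto front of $RC$ the robust Pareto front.

Kumar et al.\ (2023) proposed a quasi Newton method for $RC$ with finite $U$, in order to avoid the Hessians required by Newton's method. Their stated goal is the whole front. They approximate it by restarting from many random points, compare the number of evaluations with that of the weighted sum method, and leave infinite $U$ open. Their work raises two questions. How many evaluations does the robust Pareto front require? How much is lost by not having Hessians?

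For nonsmooth convex problems such as $RC$, the best guarantee that we know of comes from sandwich and outer approximation algorithms, which solve $O(\eps^{-(m-1)/2})$ scalar problems (Rote, 1992; Klamroth and Tind, 2007; Ararat et al., 2023). This order is optimal for polyhedral approximation of the front. Giesen et al.\ (2012) proved the corresponding bound for solution paths. Path following and approximation in a basis can exploit more smoothness (Bergou et al., 2020; Liu and Grigas, 2023; Dong et al., 2025), but they need the solution to depend smoothly on the weights. This fails for $RC$, where the worst scenario may change arbitrarily often along the front. The high-order methods of Cristofari et al.\ (2025) concern approximate stationarity for smooth objectives.

In this paper we answer both questions for strongly convex scenario functions and arbitrary $U$. Suppose that the scenario functions have $s$ bounded derivatives and that an evaluation returns their derivatives up to order $q$. Theorem \ref{main} shows that the number of evaluations needed for accuracy $\eps$ is
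\begin{equation}\label{Nstar}
N_*=\min_{\sigma\in\{q+1,\dots,s\}}\Big(n^{\binom{\sigma-q}{2}}\,\eps^{-(m-1)}\Big)^{1/\sigma},
\end{equation}
up to constants independent of $n$, $U$ and $\eps$. For $s\ge q+3$ the lower bound loses one logarithm. The first cases are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|l|}\hline
Information & $s$ & $N_*$\\ \hline
Hessians ($q=2$) & 3 & $\eps^{-(m-1)/3}$\\ \hline
Gradients ($q=1$) & 3 & $\min\{\eps^{-(m-1)/2},\ n^{1/3}\eps^{-(m-1)/3}\}$\\ \hline
Gradients ($q=1$) & 4 & $\min\{\eps^{-(m-1)/2},\ n^{1/3}\eps^{-(m-1)/3},\ n^{3/4}\eps^{-(m-1)/4}\}$\\ \hline
\end{tabular}
\end{center}
The lower bound in the second row applies to every gradient based method, including every multi-start quasi Newton method. Its dependence on $n$ is caused by the uncertainty: with one scenario, $O(\eps^{-(m-1)/4})$ gradient evaluations suffice in every dimension (Example \ref{ex1}).

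Several of our tools are known. The parametrization of the efficient set follows an idea of Minty (1962). We locate this set with the gradient mapping of Nesterov (2004, Section 2.3), using coarse-to-fine warm starts as in cascadic multigrid (Bornemann and Deuflhard, 1996). Reusing one Hessian about $n$ times is the lazy Hessian idea of Doikov et al.\ (2023). We apply it along the front and to all orders of derivatives, by means of Abel--Gontscharoff interpolation (Davis, 1963). The lower bound uses resisting oracles (Nemirovski and Yudin, 1983), the sign counting argument of Warren (1968), and the second moment method for mixtures (Ingster and Suslina, 2003).

Section \ref{s2} contains the definitions and the published results that we use. Subsections \ref{ss1} and \ref{ss2} parametrize and locate the efficient set. Subsection \ref{ss3} presents the algorithm, and Subsection \ref{ss4} proves its rate. Subsection \ref{ss5} constructs hard problems, from which Subsection \ref{ss6} derives the lower bound. Subsection \ref{ss7} treats one and two scenarios, and Section \ref{s4} concludes.

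\section{Preliminaries}\label{s2}
Let $\Lambda=\{1,\dots,m\}$, $k=m-1$, $\one=(1,\dots,1)^T$ and $a_+=\max\{a,0\}$, and let $W$ be the unit simplex of $\R^m$. Inequalities between vectors are componentwise. We write $\|\cdot\|$ for the Euclidean norm. For a multilinear form or tensor $T$, $\|T\|_*$ is the largest value of $|T[v_1,v_2,\dots]|$ on unit vectors. A point $x$ is weakly efficient if there is no $x'$ with $F(x')<F(x)$.

We fix integers $1\le q<s$ and numbers $0<\mu<L$, $M>0$, $G>0$. The letters $c$ and $C$ denote positive constants that depend only on $m,q,s,\mu,L,M,G$. They may change from line to line.

\begin{dfn}
A problem is \emph{admissible} if $U\ne\emptyset$, $F(0)$ is finite, and every $\zeta=\zeta_j(\cdot,\xi)$ belongs to $C^s(\R^n)$ and satisfies, for all $x$,
\[
\mu I\preceq\nabla^2\zeta(x)\preceq LI,\qquad \|D^i\zeta(x)\|_*\le M\quad(3\le i\le s),\qquad \|\nabla\zeta(0)\|\le G.
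\]
\end{dfn}
Nothing is assumed about the dependence on $\xi$. Each $F_j$ is finite and $\mu$-strongly convex, and
\begin{equation}\label{growth}
-G\|x\|+\tfrac\mu2\|x\|^2\le F_j(x)-F_j(0)\le G\|x\|+\tfrac L2\|x\|^2 .
\end{equation}

\begin{dfn}\label{front}
A set $X\subset\R^n$ is an \emph{$\eps$-front} if
\begin{enumerate}[(a)]
\item for every $x\in\R^n$ there is $\hat x\in X$ with $F(\hat x)\le F(x)+\eps\one$;
\item there are no $\hat x\in X$ and $x\in\R^n$ with $F(x)<F(\hat x)-\eps\one$.
\end{enumerate}
\end{dfn}
So $X$ represents every trade-off and contains only nearly efficient points.

\begin{dfn}
An \emph{evaluation} at $x$ returns $D^i\zeta_j(x,\xi)$ for $0\le i\le q$, all $j\in\Lambda$ and all $\xi\in U$. A \emph{single-scenario evaluation} returns these data for one chosen $\xi$. An algorithm knows $n$, $U$ and the fixed parameters. It makes adaptively chosen evaluations, performs arbitrary exact computations, and outputs a set. A randomized algorithm must succeed with probability at least $2/3$ on every admissible problem with the given $n$ and $U$; as usual, the events considered are assumed measurable. We count evaluations in the worst case.
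\end{dfn}
For $q=1$, an evaluation is the information needed to set up one subproblem of Kumar et al.\ (2023).

For real $N\ge1$ define
\begin{equation}\label{E}
E(N)=\prod_{i=0}^{s-1}\min\Big\{1,\frac{n^{(i-q)_+}}{N}\Big\}^{1/k}=\min_{q<\sigma\le s}\Big(n^{\binom{\sigma-q}2}N^{-\sigma}\Big)^{1/k}.
\end{equation}
The two expressions agree because the fractions are nondecreasing in $i$ and are at most $1$ for $i\le q$. For $0<\eps\le1$ and $N'\ge N\ge1$, they give
\begin{equation}\label{Eprop}
E(N_*)=\eps,\qquad E(N')\le (N/N')^{1/k}E(N).
\end{equation}

We use three published results.
\begin{thm}[see Ehrgott, 2005, Chapter 3]\label{ws}
If all $F_j$ are convex, then $x$ is weakly efficient if and only if it minimizes $w^TF$ for some $w\in W$.
\end{thm}
\begin{thm}[Warren, 1968; see Alon, 1995, Section 5]\label{warren}
A list of $H$ real polynomials of degree at most $\Delta\ge1$ in $P$ variables takes at most $(8e\Delta H)^P$ sign vectors in $\{-,0,+\}^H$.
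\end{thm}
\begin{thm}[see Ledoux, 2001, Section 2.3]\label{conc}
Give a finite product of unit spheres of $\R^b$, $b\ge3$, the uniform probability. If $\Gamma$ is $L_0$-Lipschitz on it for the Euclidean distance, then
$\Pr(\Gamma\ge\mathbb E\Gamma+r)\le\exp\big(-(b-2)r^2/(2L_0^2)\big)$ for all $r>0$.
\end{thm}
The last statement is the concentration inequality for a manifold of Ricci curvature $b-2$.

\section{Multilevel secant method for $RC$ and its optimality}
The method has three components: a Lipschitz parametrization of the efficient set, nested balls that cover this set, and polynomial models on these balls. We model the smooth scenario functions and take the worst case afterwards.

\subsection{Subproblem to parametrize the efficient set of $RC$}\label{ss1}
Let $\psi(y)=\max_{w\in W}\{w^Ty-\frac12\|w\|^2\}$. This function is convex, nondecreasing and differentiable. Its gradient is the projection of $y$ onto $W$, and $\psi(y+\gamma\one)=\psi(y)+\gamma$. For $r\in\R^k$ put $\bar r=(r,0)\in\R^m$ and
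\[
\Phi_r(x)=\psi\big(F(x)-F(0)-\bar r\big),\qquad x(r)=\arg\min_{x\in\R^n}\Phi_r(x).
\]
The minimizer exists and is unique because $\Phi_r$ is $\mu$-strongly convex. Let $D_0=G^2/\mu+LG^2/(2\mu^2)$ and $Q=[-2D_0-1,2D_0+1]^k$.

\begin{thm}\label{param}
The set of weakly efficient points of $RC$ is $x(Q)$. For all $r,r'\in\R^k$,
\[
\|x(r)\|\le G/\mu,\qquad \|x(r)-x(r')\|\le\frac{\|r-r'\|}{2\sqrt\mu}.
\]
\end{thm}
\begin{proof}
Let $x=x(r)$ and $w=\nabla\psi(F(x)-F(0)-\bar r)$. By the chain rule, $\Phi_r$ and $w^TF$ have the same directional derivatives at $x$. Hence $x$ minimizes $w^TF$ and is weakly efficient. Define $x',w'$ from $r'$ in the same way. Strong convexity gives $w^T(F(x')-F(x))\ge\frac\mu2\|x-x'\|^2$. Adding the symmetric inequality, we obtain
\[
(w-w')^T(F(x)-F(x'))\le-\mu\|x-x'\|^2 .
\]
The projection onto $W$ is firmly nonexpansive, so
\[
\|w-w'\|^2\le(w-w')^T\big(F(x)-F(x')-\bar r+\bar r'\big)\le-\mu\|x-x'\|^2+\|w-w'\|\,\|r-r'\|.
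\]
Therefore $\mu\|x-x'\|^2\le\frac14\|r-r'\|^2$.

Now let $x$ be any weakly efficient point, with weight $w$ from Theorem \ref{ws}. By strong convexity and (\ref{growth}),
$\frac\mu2\|x\|^2\le w^T(F(0)-F(x))\le G\|x\|-\frac\mu2\|x\|^2$. Thus $\|x\|\le G/\mu$ and $|F_j(x)-F_j(0)|\le D_0$. Put $y=F(x)-F(0)-w$ and $r_j=y_j-y_m$ for $j\le k$. Then $r\in Q$ and $F(x)-F(0)-\bar r=w+y_m\one$, whose projection onto $W$ is $w$. For every $x'$ it follows that
\[
\Phi_r(x')\ge w^T(F(x')-F(0)-\bar r)-\tfrac12\|w\|^2\ge\Phi_r(x).
\]
Hence $x=x(r)$.
\end{proof}

\subsection{Locating the efficient set}\label{ss2}
One evaluation at a point $a$ determines $F^a_j(x)=\sup_{\xi}\{\zeta_j(a,\xi)+\nabla\zeta_j(a,\xi)^T(x-a)\}$. Put $\Phi^a_r=\psi(F^a-F(0)-\bar r)$ and
\begin{equation}\label{step}
\mathcal G_r(a)=\arg\min_x\Big\{\Phi^a_r(x)+\tfrac L2\|x-a\|^2\Big\}.
\end{equation}
Since $\psi(y)=\min_v\{\max_j(y_j-v_j)+\frac12\|v\|^2\}$, this is a convex quadratic program when $U$ is finite.

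\begin{lem}\label{contr}
We have $\|\mathcal G_r(a)-x(r)\|^2\le\frac{L-\mu}{L+\mu}\|a-x(r)\|^2$.
\end{lem}
\begin{proof}
The properties of $\psi$ give $\Phi_r^a+\frac\mu2\|\cdot-a\|^2\le\Phi_r\le\Phi_r^a+\frac L2\|\cdot-a\|^2$. Write $x^*=x(r)$ and $x^+=\mathcal G_r(a)$. The objective in (\ref{step}) is $L$-strongly convex, so
\begin{align*}
\Phi_r(x^*)+\tfrac\mu2\|x^+-x^*\|^2&\le\Phi_r(x^+)\le\Phi^a_r(x^+)+\tfrac L2\|x^+-a\|^2\\
&\le\Phi^a_r(x^*)+\tfrac L2\|x^*-a\|^2-\tfrac L2\|x^+-x^*\|^2\\
&\le\Phi_r(x^*)+\tfrac{L-\mu}2\|x^*-a\|^2-\tfrac L2\|x^+-x^*\|^2.\qedhere
\end{align*}
\end{proof}

Divide $Q$ dyadically, so that there are $2^{kl}$ closed cubes of level $l$. Let $r_K$ be the centre of the cube $K$, and let $R=\max\{G/\mu,\ (2D_0+1)\sqrt k/(2\sqrt\mu)\}$. By Theorem \ref{param}, if $K$ has level $l$ then
\begin{equation}\label{osc}
\|x(r)-x(r_K)\|\le R2^{-l}\qquad(r\in K).
\end{equation}
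Let $\nu_0$ be the least integer with $(\frac{L-\mu}{L+\mu})^{\nu_0}\le\frac1{16}$. We attach an \emph{anchor} $a_K$ to each cube. Put $a_Q=0$. If $K'$ is a child of $K$, obtain $a_{K'}$ from $a_K$ by applying $\mathcal G_{r_{K'}}$ exactly $\nu_0$ times. For $K$ of level $l$, let $B_K$ be the closed ball with centre $a_K$ and radius $5R2^{-l}$.

\begin{lem}\label{balls}
We have $x(K)\subset B_K$, and $B_{K'}\subset B_K$ for every child $K'$ of $K$. All anchors up to level $l$ are found with at most $1+2\nu_02^{kl}$ evaluations.
\end{lem}
\begin{proof}
We show by induction that $\|a_K-x(r_K)\|\le R2^{-l}$ at level $l$. For $l=0$ this follows from Theorem \ref{param}. If it holds for $K$, then (\ref{osc}) gives $\|a_K-x(r)\|\le2R2^{-l}$ for all $r\in K$, so $x(K)\subset B_K$. Taking $r=r_{K'}$ and applying Lemma \ref{contr}, we get $\|a_{K'}-x(r_{K'})\|\le R2^{-l-1}$. This completes the induction. It also gives $\|a_{K'}-a_K\|\le5R2^{-l-1}$, so $B_{K'}\subset B_K$. Finally, $F(0)$ costs one evaluation and each anchor costs $\nu_0$.
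\end{proof}

\subsection{Shared secant models and the algorithm for $RC$}\label{ss3}
\begin{lem}\label{fd}
Let $a\in\R^n$, $0\le i<s$ and $\tau>0$. From at most $(n+1)^{(i-q)_+}$ evaluations one can compute, for all $j$ and $\xi$, a symmetric $i$-linear form $H^i$ with $\|H^i-D^i\zeta_j(a,\xi)\|_*\le\tau$.
\end{lem}
\begin{proof}
For $i\le q$ one evaluation gives the exact derivative. For $i>q$, take all iterated forward difference quotients of $D^q\zeta_j(\cdot,\xi)$ with step $h$ along $i-q$ coordinate vectors, repetitions allowed. They use at most $(n+1)^{i-q}$ points. Each quotient is an average of the corresponding slice of $D^i\zeta_j(\cdot,\xi)$ over points within distance $sh$ of $a$, so its error is at most $Msh$. The assembled form has error at most $n^sMsh$, and symmetrization does not increase it. Choose $h=\tau/(n^sMs)$.
\end{proof}

Higher derivatives are more expensive, so we measure them on coarser grids. Given points $a_0,\dots,a_d$ and symmetric forms $H^0,\dots,H^d$ of orders $0,\dots,d$, there is a unique polynomial $\tilde\zeta$ of degree at most $d$ with
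\begin{equation}\label{AG}
D^i\tilde\zeta(a_i)=H^i\qquad(0\le i\le d).
\end{equation}
Indeed, the $i$-th condition determines the homogeneous part of degree $i$ once the parts of higher degree are known.

\begin{alg}\label{algo}(\textbf{Multilevel secant algorithm for $RC$})
\begin{enumerate}[{Step} 1]
\item Choose $N\ge1$. Let $d$ be the largest $i\le s-1$ with $n^{(i-q)_+}\le N$. For $0\le i\le d$ put $l_i=\lfloor k^{-1}\log_2(N/n^{(i-q)_+})\rfloor$.
\item Compute the anchors of all cubes up to level $l_0$.
\item For $0\le i\le d$, approximate the $i$-th derivatives at every anchor of level $l_i$ by Lemma \ref{fd}, with $\tau=E(N)$.
\item For each cube $K$ of level $l_0$, let $a_i$ be the anchor of the cube of level $l_i$ that contains $K$. Define $\tilde\zeta^K_j(\cdot,\xi)$ by (\ref{AG}) with the forms from Step 3, and put $F^K_j=\sup_\xi\tilde\zeta^K_j(\cdot,\xi)$.
\item Output $X=\{\hat x(y):y\in\R^m\}$, where $\hat x(y)$ is a minimizing $x$ in
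\begin{equation}\label{final}
\min_{K\text{ of level }l_0}\ \min_{x\in B_K}\ \max_{j\in\Lambda}\ \big(F^K_j(x)-y_j\big).
\end{equation}
\end{enumerate}
\end{alg}
The minimum exists because each $F^K_j$ is lower semicontinuous and each $B_K$ is compact. Steps 4 and 5 need no evaluations. For $q=1$, $s=3$ and $N\ge n$ the models are quadratic. Each Hessian approximation then comes from $n$ secant equations and is shared by about $n$ cubes.

\subsection{Convergence rate of Algorithm \ref{algo}}\label{ss4}
\begin{thm}\label{upper}
On every admissible problem, Algorithm \ref{algo} makes at most $CN$ evaluations and outputs a $CE(N)$-front.
\end{thm}
\begin{proof}
Step 2 costs at most $1+2\nu_0N$ evaluations. In Step 3, order $i$ costs at most $2^{kl_i}(n+1)^{(i-q)_+}\le2^sN$. This proves the first claim.

Fix $K$ of level $l_0$, $j$ and $\xi$, and write $\zeta,\tilde\zeta$ for the corresponding function and model. Let $B_i$ be the ball of the cube of level $l_i$ that contains $K$, and put $B_{d+1}=B_d$. By Lemma \ref{balls}, $B_K=B_0\subset B_1\subset\dots\subset B_{d+1}$. Let
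\[
\omega_i=\sup_{x\in B_i}\|D^i(\zeta-\tilde\zeta)(x)\|_*.
\]
Since $\tilde\zeta$ has degree at most $d$ and $2\le d+1\le s$, we have $\omega_{d+1}\le\max\{L,M\}$. Integrating from the centre $a_i$ of $B_i$ and using (\ref{AG}), we obtain
\begin{equation}\label{rec}
\omega_i\le E(N)+5R2^{-l_i}\omega_{i+1}\qquad(0\le i\le d).
\end{equation}
By (\ref{E}), $E(N)\le\prod_{i=0}^d2^{-l_i}\le2^sE(N)$. Hence $\omega_0\le\bar\omega:=CE(N)$. This bound is uniform in $\xi$, so $|F^K_j-F_j|\le\bar\omega$ on $B_K$.

For $y\in\R^m$ put $\phi_y(x)=\max_j(F_j(x)-y_j)$. Its minimizer is weakly efficient. By Theorem \ref{param} and Lemma \ref{balls}, it lies in one of the balls in (\ref{final}). Therefore
\begin{equation}\label{opt}
\phi_y(\hat x(y))\le\min\phi_y+2\bar\omega .
\end{equation}
With $y=F(x)$ this gives $F(\hat x(y))\le F(x)+2\bar\omega\one$. If $F(x)<F(\hat x(y))-2\bar\omega\one$ for some $x$ and $y$, then $\phi_y(x)<\min\phi_y$ by (\ref{opt}), which is impossible. So $X$ is a $2\bar\omega$-front.
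\end{proof}

\begin{rem}
The inner problems in (\ref{final}) can always be made convex. For $d=1$ the models are affine. For $d\ge2$, (\ref{rec}) gives $\omega_2\le C\prod_{i=2}^d2^{-l_i}$. If this bound is at most $\mu$, all models are convex on their balls. Otherwise the product is at least $\mu/C$, and using $d=1$ loses only a constant factor. The output can also be made finite: by (\ref{opt}), letting $y$ run over a grid of mesh $\bar\omega$ covering $F(0)+[-D_0,D_0]^m$ gives a $4\bar\omega$-front.
\end{rem}

\subsection{A family of hard problems}\label{ss5}
From now on $d=s-1$ and $n\ge m+d$. It suffices to construct functions with
\begin{equation}\label{norm}
\|\nabla^2\zeta-I\|_*\le\theta,\qquad\|D^i\zeta\|_*\le\theta\quad(3\le i\le s),\qquad\|\nabla\zeta(0)\|\le3k+6,
\end{equation}
for a small constant $\theta\in(0,1]$. Indeed, put $\bar\mu=(\mu+L)/2$ and $\gamma=G/(\bar\mu(3k+6))$. If $\theta$ is small enough, the functions $\bar\mu\gamma^2\zeta(x/\gamma)$ are admissible, and this scaling multiplies accuracies by a constant.

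The construction depends on integers $l\ge0$, $p\ge1$ and $b=2^{k\bar l}$, where $\bar l\ge0$ is an integer and $db\le n-m$.

\medskip\noindent\textbf{Scales.} For $0\le i\le d$ put
\[
l_i=\max\{0,\ l-(i-q)_+\bar l\,\},\qquad\rho_i=2^{-l_i},\qquad\delta=2^{-l}=\rho_0=\dots=\rho_q .
\]
Divide $[0,1)^k$ dyadically. The cubes $J$ of level $l$ are called \emph{cells}, and the cubes $K$ of level $l_d$ are called \emph{top cubes}. Put $b_i=b$ for $0\le i<q$ and $b_i=2^{k(l_i-l_{i+1})}\le b$ for $q\le i<d$. A top cube contains $A=\prod_{i=q}^{d-1}b_i$ cells.

To each cell we attach unit vectors $v_{J,i}\in\R^{b_i}$, $0\le i<d$. For $i<q$ they will be chosen in Lemma \ref{rigid}. For $i\ge q$, number the $b_i$ cubes of level $l_i$ inside each cube of level $l_{i+1}$. Then $v_{J,i}$ is the coordinate vector whose index is the number of the cube of level $l_i$ containing $J$. Put
\[
\tau_J=v_{J,0}\otimes\dots\otimes v_{J,d-1}\in\mathbb T:=\R^{b_0}\otimes\dots\otimes\R^{b_{d-1}}.
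\]

\medskip\noindent\textbf{Target points.} Write $x=(t,z,u)\in\R^k\times\R^{n-m}\times\R$. Select disjoint blocks $z_i\in\R^{b_i}$, $0\le i<d$, among the coordinates of $z$. Let $o_i(J)$ be the lowest corner of the cube of level $l_i$ containing $J$, and let $\kappa=1/(2s\sqrt{kd})$. Define $x_J=(t_J,z_J,u_J)$ by
\[
t_J=\frac1{s\sqrt k}\sum_{i=0}^do_i(J),\qquad (z_J)_i=\kappa\rho_iv_{J,i},\qquad u_J=\tfrac12\|t_J\|^2,
\]
with the remaining coordinates of $z_J$ equal to zero. Then $\|t_J\|\le1$, and $\|z_J\|\le\rho_d/2$ is independent of $J$.

Suppose that $v_{J,i}\ne v_{J',i}$. Then $o_i(J)$ and $o_i(J')$ differ by at least $\rho_i$ in some coordinate. In that coordinate no difference $o_{i'}(J)-o_{i'}(J')$ has the opposite sign. Thus $\|t_J-t_{J'}\|\ge\rho_i/(s\sqrt k)=2\sqrt d\,\kappa\rho_i$. Summing over the blocks gives
\begin{equation}\label{lip}
\|z_J-z_{J'}\|\le\|t_J-t_{J'}\|.
\end{equation}
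Define affine functions and their maximum by
\[
g_J(x)=u_J+2(1+u_J)t_J^T(t-t_J)-2z_J^T(z-z_J)-(1+2u_J)(u-u_J),\qquad g=\max_Jg_J .
\]
Since $\|z_J\|=\|z_{J'}\|$, expansion and (\ref{lip}) give
\[
g_J(x_{J'})-u_{J'}=\|z_J-z_{J'}\|^2-(1+u_J)\|t_J-t_{J'}\|^2\le0 .
\]
Hence $g(x_J)=g_J(x_J)=u_J$ for every cell.

\medskip\noindent\textbf{Hidden perturbations.} Fix a smooth function $\chi$ on $\R^k$ with compact support in $(-\frac12,d+\frac12)^k$ that equals $1$ on $[-\frac14,d+\frac14]^k$. Fix a smooth function $\bar\chi$ on $\R$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. For a top cube $K$ with lowest corner $o_K$, put
\[
\chi_K(x)=\chi\Big(\frac{s\sqrt k\,t-s\,o_K}{\rho_d}\Big)\,\bar\chi\Big(\frac{\|z\|^2}{\rho_d^2}\Big).
\]
Since $s=d+1$, these functions have disjoint supports. For $J\subset K$ we have $s\sqrt k\,t_J-s\,o_K\in[0,d\rho_d]^k$. So $\chi_K=1$ on the ball
\[
V_J=\{x:\|x-x_J\|\le\kappa\delta/(4d)\}.
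\]
Given tensors $T_{K,\xi}\in\mathbb T$ for $1\le\xi\le p$ and a small constant $\alpha>0$, put
\[
h_\xi(x)=\alpha\rho_d\sum_K\chi_K(x)\,\langle T_{K,\xi},z_0\otimes\dots\otimes z_{d-1}\rangle,\qquad h=\max_\xi h_\xi .
\]
These functions do not depend on $u$.

\medskip\noindent\textbf{The problem.} Let $U$ be the disjoint union of the set of cells and $\{1,\dots,p\}$. With the convention $t_m=0$, define
\begin{equation}\label{hard}
\zeta_j(x,J)=\tfrac12\|x\|^2-3kt_j+g_J(x),\qquad\zeta_j(x,\xi)=\tfrac12\|x\|^2-3kt_j+u+h_\xi(x).
\end{equation}
Thus $F_j=\frac12\|x\|^2-3kt_j+\max\{g,u+h\}$. We call the problem \emph{plain} if $\|T_{K,\xi}\|_*\le1$ for all $K,\xi$. We call it \emph{planted at $J$} if it is obtained from a plain problem by adding $20\tau_J$ to one tensor $T_{K,\xi}$ with $K\supset J$. Finally, put
\[
\eta=\alpha\kappa^d\prod_{i=0}^d\rho_i\le\alpha\delta^2,\qquad\Omega_J=\{x\in V_J:\ g(x)\le u+4\eta\}.
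\]

\begin{lem}\label{sep}
If the constant $\alpha$ is small enough, all plain and planted problems satisfy (\ref{norm}). Moreover, for every cell $J$,
\begin{enumerate}[(a)]
\item every $\eta$-front of a plain problem meets $\Omega_J$;
\item no $\eta$-front of a problem planted at $J$ meets $\Omega_J$.
\end{enumerate}
\end{lem}
\begin{proof}
We have $\|D^i\chi_K\|_*\le C\rho_d^{-i}$. For $\|z\|\le2\rho_d$, the $i$-th derivative of $\langle T,z_0\otimes\dots\otimes z_{d-1}\rangle$ has norm at most $C\|T\|_*\rho_d^{d-i}$. Neither constant depends on $n$. As $\|T_{K,\xi}\|_*\le21$, the Leibniz rule gives $\|D^ih_\xi\|_*\le C\alpha\rho_d^{s-i}\le\theta$ for $0\le i\le s$. Together with $\|\nabla g_J\|\le6$, this proves (\ref{norm}).

(a) Define $w\in W$ by $w_j=(2+u_J)(t_J)_j/(3k)$ for $j\le k$. The function
\[
\Psi(x)=\tfrac12\|x\|^2-(2+u_J)t_J^Tt+\tfrac12\big(g_J(x)+u\big)
\]
has Hessian $I$ and zero gradient at $x_J$. Since $g\ge g_J$,
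\[
w^TF(x)\ge\Psi(x_J)+\tfrac12\|x-x_J\|^2+\max\Big\{\frac{g(x)-u}2,\ \frac{u-g(x)}2+h(x)\Big\}.
\]
For $K\supset J$ we have $h_\xi(x_J)=\eta\langle T_{K,\xi},\tau_J\rangle\in[-\eta,\eta]$. Hence $w^TF(x_J)\le\Psi(x_J)+\eta$. An $\eta$-front contains a point $x$ with $F(x)\le F(x_J)+\eta\one$. With $\Delta=\|x-x_J\|$, this point satisfies
\begin{equation}\label{loc}
\tfrac12\Delta^2+\max\Big\{\frac{g(x)-u}2,\ \frac{u-g(x)}2+h(x)\Big\}\le2\eta .
\end{equation}
In particular $g(x)\le u+4\eta$. The maximum in (\ref{loc}) is at least $h(x)/2$. Each block of $\nabla h_1(x_J)$ has norm at most $\eta/(\kappa\delta)$, and $\|\nabla^2h_1\|_*\le1$. So
\[
h(x)\ge h_1(x)\ge-\eta-\frac{d\eta}{\kappa\delta}\Delta-\tfrac12\Delta^2 .
\]
Inserting this in (\ref{loc}) and using $\eta\le\alpha\delta^2$, we get $\Delta^2\le10\alpha\delta^2+(2d/\kappa)\alpha\delta\Delta$. For small $\alpha$ this forces $x\in V_J$. Thus $x\in\Omega_J$.

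(b) Let $T$ be the modified tensor, so that $\langle T,\tau_J\rangle\ge19$ and $\|T\|_*\le21$. Let $x\in\Omega_J$. Each $z_i/(\kappa\rho_i)$ is within $1/(4d)$ of $v_{J,i}$, and $(1+\frac1{4d})^d-1<\frac13$. Therefore
\[
h(x)\ge\eta\big(\langle T,\tau_J\rangle-\tfrac13\|T\|_*\big)\ge12\eta .
\]
So $u+h$ exceeds $g$ by at least $8\eta$ at $x$. Now decrease $u$ by $2\eta$. Then $u+h$ falls by $2\eta$, while $g$ rises by at most $4\eta$ because all $u_{J'}\le\frac12$. Hence $\max\{g,u+h\}$ falls by $2\eta$. Since $u\ge-\frac18$ on $V_J$, the term $\frac12\|x\|^2$ rises by at most $\eta/4+2\eta^2<\eta$. Every $F_j$ therefore falls by more than $\eta$, and $x$ is excluded by Definition \ref{front}(b).
\end{proof}

We next describe what an evaluation reveals. Let $S(z)\subset\mathbb T$ be the span of the tensors $y_0\otimes\dots\otimes y_{d-1}$ in which $y_i=z_i$ for all but at most $q$ indices. Then $\dim S(z)\le2^db^q$. By the Leibniz rule, an evaluation at a point of the support of $\chi_K$ depends on $T_{K,\xi}$ only through its orthogonal projection onto $S(z)$. An evaluation elsewhere does not depend on $T_{K,\xi}$.

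The next lemma shows that few evaluations reveal little about most of the numbers $\langle T_{K,\xi},\tau_J\rangle$. Put $\lambda_b=1$ if $s\le q+2$, and $\lambda_b=1+\log b$ otherwise.

\begin{lem}\label{rigid}
For each $\beta\in(0,1)$ there is $c_\beta\in(0,1)$, depending only on $\beta$ and $s$, such that the vectors $v_{J,i}$, $i<q$, can be chosen with the following property. For every top cube $K$ and any points $z^1,\dots,z^\nu$ with $\nu\le c_\beta A/\lambda_b$, the orthogonal projection $\Pi$ onto $S(z^1)+\dots+S(z^\nu)$ satisfies
\[
\sum_{J\subset K}\|\Pi\tau_J\|^2\le\beta A .
\]
\end{lem}
\begin{proof}
We treat each top cube separately. If $s=q+1$, then $A=1$ and $\nu=0$, and there is nothing to prove.

Let $s=q+2$, so that $d=q+1$ and $A=b_q\le b$. If $J$ has number $\iota$ in $K$, take $v_{J,i}=e_\iota$ for all $i$. Let $P_i$ be the projection onto the span of $z^1_i,\dots,z^\nu_i$. Then $I-\Pi=\bigotimes_i(I-P_i)$, and
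\[
\|\Pi\tau_J\|^2=1-\prod_i\big(1-\|P_ie_\iota\|^2\big)\le\sum_i\|P_ie_\iota\|^2 .
\]
The sum over $\iota$ is at most $d\nu$, so $c_\beta=\beta/d$ works.

Let $s\ge q+3$. Adding points only increases $\|\Pi\tau_J\|$, so we may assume $\nu=\lfloor c_\beta A/\lambda_b\rfloor\ge1$. If $c_\beta<3^{-d}$, this forces $b\ge4$. Put $\gamma=\sqrt\beta/3$ and $\bar n=\dim\mathbb T\le b^d$.

We first approximate all possible $\Pi$ by a small set of matrices. Let $Z$ be the matrix whose columns are the tensors obtained from the products $z^a_0\otimes\dots\otimes z^a_{d-1}$, $1\le a\le\nu$, by replacing $q$ factors with coordinate vectors. Its range is that of $\Pi$. Its entries are polynomials of degree at most $d$ in at most $db\nu$ variables. For $\vartheta\ne0$, put
\[
\Pi'=ZZ^T(ZZ^T+\vartheta^2I)^{-1}.
\]
Then $0\preceq\Pi'\preceq I$, $\operatorname{rank}\Pi'\le2^db^q\nu$, and $\Pi'\to\Pi$ as $\vartheta\to0$. By Cramer's rule, each entry of $\Pi'$ is a quotient $f/f_0$ of polynomials of degree at most $2d\bar n$ in at most $db\nu+1$ variables, where $f_0=\det(ZZ^T+\vartheta^2I)>0$.

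Consider the polynomials $f-\omega f_0$ for all entries and all $\omega\in(\gamma/\bar n)\mathbb Z\cap[-2,2]$. There are at most $5\bar n^3/\gamma$ of them. Two matrices $\Pi'$ with the same sign vector differ by at most $\gamma/\bar n$ in each entry, and hence by at most $\gamma$ in operator norm. Choose one $\Pi'$ for each sign vector that occurs. By Theorem \ref{warren}, we obtain a set $\mathcal N$ with
\begin{equation}\label{net}
\log|\mathcal N|\le C'b\nu\lambda_b\le C'c_\beta bA,
\end{equation}
where $C'$ depends only on $\beta$ and $s$. Letting $\vartheta\to0$ shows that every $\Pi$ is within $\gamma$ of a member of $\mathcal N$.

Now choose the $v_{J,i}$, $i<q$, independently and uniformly on the unit sphere of $\R^b$. For $\Pi'\in\mathcal N$ put $\Gamma(\Pi')=(\sum_{J\subset K}\|\Pi'\tau_J\|^2)^{1/2}$. This is a $\sqrt q$-Lipschitz function of these vectors. As $J$ runs through $K$, the tensors $v_{J,q}\otimes\dots\otimes v_{J,d-1}$ run through an orthonormal basis. Hence $\sum_{J\subset K}\mathbb E\,\tau_J\tau_J^T=b^{-q}I$, and
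\[
\mathbb E\,\Gamma(\Pi')^2\le b^{-q}\operatorname{rank}\Pi'\le2^d\nu\le\gamma^2A
\]
for small $c_\beta$. By Theorem \ref{conc},
\[
\Pr\big(\Gamma(\Pi')\ge2\gamma\sqrt A\big)\le\exp\big(-\gamma^2bA/(4q)\big).
\]
If $C'c_\beta<\gamma^2/(4s)$, then (\ref{net}) and the union bound give a choice of vectors with $\Gamma(\Pi')<2\gamma\sqrt A$ for all $\Pi'\in\mathcal N$. For this choice, every $\Pi$ satisfies $\Gamma(\Pi)\le3\gamma\sqrt A=\sqrt{\beta A}$.
\end{proof}

\subsection{Optimality of Algorithm \ref{algo}}\label{ss6}
Put $\lambda(N)=1$ if $s\le q+2$, and $\lambda(N)=1+\log\min\{n,N\}$ otherwise.

\begin{thm}\label{lower}
Let $n\ge m+s-1$, let $N\ge1$ be an integer, and write $\lambda=\lambda(N)$.
\begin{enumerate}[(a)]
\item If $U$ is finite and $|U|\ge C\lambda N$, no deterministic algorithm computes a $cE(\lambda N)$-front with at most $N|U|/2$ single-scenario evaluations.
\item There is a finite $U$ for which no randomized algorithm computes a $cE(\lambda N)$-front with at most $N$ evaluations.
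\end{enumerate}
\end{thm}
\begin{proof}
\emph{Choice of parameters.} Let $b$ be the largest power of $2^k$ not exceeding $\min\{(n-m)/d,N^2\}$, and put $p_0=\lceil100e^b\rceil$. Call $T\in\mathbb T$ \emph{Gaussian} if its entries are independent normal variables with mean $0$ and variance $1/(C_1b)$. Each unit sphere of $\R^{b_i}$ has a $\frac1{2d}$-net of at most $(1+4d)^b$ points, and $\|T\|_*$ is at most twice the largest value of $|T|$ on these nets. So we can fix $C_1\ge1$, depending only on $s$, such that
\begin{equation}\label{gauss}
\Pr(\|T\|_*>1)\le2(1+4d)^{db}e^{-C_1b/8}\le\frac1{100p_0}.
\end{equation}
Put $\beta=10^{-5}/C_1$. Let $l$ be the least integer with $2^{kl}\ge\lambda_bN/(\beta c_\beta)$, and use the vectors from Lemma \ref{rigid}. Since $\lambda_b\le2\lambda$, we have $2^{kl}\le C\lambda N$. Also $b\ge c\min\{n,N^2\}$ and $N^2\ge\lambda N$. Therefore
\[
\rho_i^k=\min\{1,\ b^{(i-q)_+}2^{-kl}\}\ge c\min\{1,\ n^{(i-q)_+}/(\lambda N)\},
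\]
and so $\eta\ge cE(\lambda N)$. It suffices to rule out the computation of $\eta$-fronts of the problems (\ref{hard}).

Take any list of at most $N$ points. Let $\Pi_K$ be the projection onto the sum of the spaces $S(z)$ over those points that lie in the support of $\chi_K$. The top cubes that receive more than $c_\beta A/\lambda_b$ points contain at most $\lambda_bN/c_\beta\le\beta2^{kl}$ cells in total. Applying Lemma \ref{rigid} to the other top cubes, we obtain
\begin{equation}\label{avg}
2^{-kl}\sum_K\sum_{J\subset K}\|\Pi_K\tau_J\|^2\le2\beta .
\end{equation}

(a) Take $p=|U|-2^{kl}$, which is at least $|U|/2$. Run the algorithm on the plain problem in which all tensors are zero. Some scenario $\xi\in\{1,\dots,p\}$ is evaluated at no more than $N$ points. By (\ref{avg}) for these points, there are $J\subset K$ with $\|\Pi_K\tau_J\|^2\le2\beta\le1/400$. Replace $T_{K,\xi}$ by $20\tau_J-20\Pi_K\tau_J$. The new problem is planted at $J$, since $\|20\Pi_K\tau_J\|_*\le1$. It gives the same answers, since $\Pi_KT_{K,\xi}=0$. The algorithm thus outputs the same set for both problems, and by Lemma \ref{sep} it fails on one of them.

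(b) Take $p=p_0$, and suppose that an algorithm succeeds. Extend it arbitrarily to answers that come from no admissible problem. Let $\mathbb P$ be the joint law of its random seed and of independent Gaussian tensors $T_{K,\xi}$, each conditioned on $\|T_{K,\xi}\|_*\le1$. Inequality (\ref{avg}) holds for every run. So there is a fixed pair $J\subset K$ with $\mathbb E\|\Pi_K\tau_J\|^2\le2\beta$. Let $\mathcal E$ be the event that $\|\Pi_K\tau_J\|^2\le200\beta$ and that the output meets $\Omega_J$. Markov's inequality and Lemma \ref{sep}(a) give $\mathbb P(\mathcal E)\ge\frac23-0.01$.

Let $\mathbb P_0$ be obtained from $\mathbb P$ by removing the conditioning from the $p$ tensors of this cube $K$. For $1\le\xi\le p$, let $\mathbb P_\xi$ be obtained from $\mathbb P_0$ by adding $20\tau_J$ to $T_{K,\xi}$. By (\ref{gauss}) and Lemma \ref{sep}(b),
\begin{equation}\label{gap}
\mathbb P_0(\mathcal E)\ge\tfrac23-0.02,\qquad\mathbb P_\xi(\mathcal E)\le\tfrac13+0.01\quad(1\le\xi\le p).
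\end{equation}

Condition on the seed and on the tensors of the other top cubes. Stop the run just before any evaluation that would make $\|\Pi_K\tau_J\|^2$ exceed $200\beta$. Orthonormalize the spaces $S(z)$ of the evaluations in the support of $\chi_K$ as they appear. This gives at most $\dim\mathbb T$ orthonormal tensors $f_1,f_2,\dots$. The stopped run, and hence the event $\mathcal E$, is determined by the numbers $y_{i,\xi}=\langle T_{K,\xi},f_i\rangle$. Each $f_i$, and the decision to stop before it, depends only on the numbers with smaller index $i$. Put $\gamma_i=20\langle\tau_J,f_i\rangle$. By the stopping rule,
\[
\sum_i\gamma_i^2\le400\cdot200\beta\le1/C_1 .
\]

Under $\mathbb P_0$ and given the past, $y_{i,1},\dots,y_{i,p}$ are independent normal variables with mean $0$ and variance $1/(C_1b)$. Under $\mathbb P_\xi$, only the mean of $y_{i,\xi}$ changes, and it becomes $\gamma_i$. The likelihood ratio of the observed numbers is therefore
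\[
\mathcal L_\xi=\exp\Big(C_1b\sum_i\big(\gamma_iy_{i,\xi}-\tfrac12\gamma_i^2\big)\Big).
\]
Successive conditioning under $\mathbb P_0$ gives $\mathbb E_0\mathcal L_\xi=1$, and $\mathbb E_0\mathcal L_\xi\mathcal L_{\xi'}=1$ for $\xi\ne\xi'$. Moreover, $\mathcal L_\xi^2$ is the same expression with $2\gamma_i$ in place of $\gamma_i$, multiplied by $\exp(C_1b\sum_i\gamma_i^2)\le e^b$. So $\mathbb E_0\mathcal L_\xi^2\le e^b$, and the average $\bar{\mathcal L}=p^{-1}\sum_\xi\mathcal L_\xi$ has variance at most $e^b/p\le0.01$. After averaging over the conditioning,
\[
\Big|\frac1p\sum_{\xi=1}^p\mathbb P_\xi(\mathcal E)-\mathbb P_0(\mathcal E)\Big|\le\mathbb E_0|\bar{\mathcal L}-1|\le0.1 .
\]
This contradicts (\ref{gap}).
\end{proof}

We can now prove the main result.

\begin{thm}\label{main}
There are constants $c,C>0$, depending only on $m,q,s,\mu,L,M,G$, with the following properties. Let $0<\eps\le1$, and let $N_*$ be given by (\ref{Nstar}). Put $\lambda_*=1$ if $s\le q+2$, and $\lambda_*=1+\log\min\{n,N_*\}$ otherwise.
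\begin{enumerate}[(a)]
\item For every $n$ and every uncertainty set $U$, finite or infinite, Algorithm \ref{algo} computes an $\eps$-front of every admissible problem with at most $CN_*$ evaluations.
\item For every $n\ge m+s-1$ there is a finite $U$ for which every algorithm that computes an $\eps$-front, deterministic or randomized, needs at least $\lfloor cN_*/\lambda_*\rfloor$ evaluations.
\item For every $n\ge m+s-1$ and every finite $U$ with $|U|\ge N_*$, every deterministic algorithm that computes an $\eps$-front needs at least $\frac12|U|\lfloor cN_*/\lambda_*\rfloor$ single-scenario evaluations.
\end{enumerate}
\end{thm}
\begin{proof}
For (a), apply Theorem \ref{upper} with $N$ equal to a large constant times $N_*$, and use (\ref{Eprop}).

For (b) and (c), let $c_0,C_0$ be the constants of Theorem \ref{lower}. Put $c=\min\{1,c_0^k,1/C_0\}$ and $N=\lfloor cN_*/\lambda_*\rfloor$. We may assume $N\ge1$. Then $\lambda(N)N\le cN_*$. Hence $C_0\lambda(N)N\le N_*$, and (\ref{Eprop}) gives $c_0E(\lambda(N)N)\ge c_0c^{-1/k}\eps\ge\eps$. An $\eps$-front is also a front for every larger tolerance, so Theorem \ref{lower} applies.
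\end{proof}
Part (c) shows that evaluating all scenarios together is not wasteful in the worst case. For large $U$, no deterministic rule for discarding scenarios saves more than a factor $C\lambda_*$.

\subsection{Examples with one and two scenarios}\label{ss7}
The following two examples isolate the effect of uncertainty.

\begin{example}\label{ex1}\textbf{(One scenario)}
Let $|U|=1$, $q=1$ and $s=3$. Then $C\eps^{-k/4}$ evaluations suffice for every $n$, by the usual interpolation argument for smooth solution paths. The minimizer $x_w$ of $w^TF$ has derivative $-(\sum_jw_j\nabla^2F_j)^{-1}[\nabla F_1,\dots,\nabla F_m]$ with respect to $w$. Since $\|x_w\|\le G/\mu$, this derivative is $C$-Lipschitz on $W$; compare Roy et al.\ (2023, Lemma 2).

Triangulate $W$ with mesh $O(2^{-l})$ and $O(2^{kl})$ vertices. If $x_w$ is known to within $4^{-l}$ at the vertices, the piecewise linear interpolant $\tilde x(w)$ has error at most $C4^{-l}$. A bounded number of gradient steps from $\tilde x(w)$ then gives accuracy $4^{-l-1}$ at each vertex of the next level. So $C2^{kl}$ evaluations yield
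\[
w^TF(\tilde x(w))\le\min w^TF+C16^{-l}\qquad(w\in W).
\]
Choose the least $l\ge0$ with $C16^{-l}\le\eps$. Then $X=\tilde x(W)$ satisfies Definition \ref{front}(b). Given $x$, Kakutani's theorem provides $w\in W$ that maximizes $w'\mapsto w'^T(F(\tilde x(w))-F(x))$ over $W$. For this $w$,
\[
\max_j\big(F_j(\tilde x(w))-F_j(x)\big)=w^T\big(F(\tilde x(w))-F(x)\big)\le\eps,
\]
which is Definition \ref{front}(a).
\end{example}

\begin{example}\textbf{(Two scenarios)}
For $|U|=2$ and $n\ge m$, every randomized algorithm already needs $\lfloor c\eps^{-k/s}\rfloor$ evaluations. In the normalization (\ref{norm}), take
\[
F_j(x)=\tfrac12\|x\|^2-3kt_j+\max\{-u,\ u+h(t)\}.
\]
For a budget of $N\ge1$ evaluations, divide $[0,1)^k$ into cells of side $\delta$ with $4N\le\delta^{-k}\le CN$, and put $\eta=\alpha\delta^s$. Let $t_J$ be the centre of the cell $J$, and put $x_J=(t_J,0,0)$.

For $h=0$ and $w_j=(t_J)_j/(3k)$, $j\le k$, we have $w^T(F(x)-F(x_J))=\frac12\|x-x_J\|^2+|u|$. So, for small $\alpha$, every $\eta$-front contains a point with $\|t-t_J\|\le\delta/4$ and $|u|\le\eta$. Now let $h$ be a smooth bump supported inside $J$ and equal to $12\eta$ for $\|t-t_J\|\le\delta/4$. It can be chosen so that (\ref{norm}) holds. Decreasing $u$ by $2\eta$ improves every objective at such a point by more than $\eta$, so no $\eta$-front contains one.

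When $h=0$, some cell is visited with probability at most $1/4$. With the bump in that cell, the algorithm succeeds with probability at most $\frac13+\frac14<\frac23$. Since $\eta\ge cN^{-s/k}$, the claim follows. Repeating a scenario extends it to all $U$ with $|U|\ge2$. For each fixed $n\ge m$ and each such $U$, the complexity is therefore $\Theta(\eps^{-(m-1)/s})$ as $\eps\to0$.
\end{example}

\section{Conclusions}\label{s4}
We determined the number of evaluations needed to compute the robust Pareto front of a strongly convex uncertain multiobjective problem. Although the robust counterpart is nonsmooth, all the smoothness of the scenario functions can be used, uniformly in the uncertainty set. The optimal error (\ref{E}) is a product with one factor for each order of derivative, namely the finest mesh along the efficient set on which that derivative can be afforded. With bounded third derivatives, a gradient method that shares secant approximations along the front is optimal. It needs a factor of order $\min\{n^{1/3},\eps^{-(m-1)/6}\}$ more evaluations than the best method with exact Hessians.

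Our bounds count exact evaluations, not arithmetic operations, and for infinite $U$ the subproblems are semi-infinite programs. A logarithmic gap remains for $s\ge q+3$, and we have not optimized the dependence on $m$, $s$ or $L/\mu$. The deterministic lower bound holds for $|U|\ge N_*$, while the randomized one may use exponentially many scenarios. The exact dependence on $n$ for smaller uncertainty sets remains open.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Alon, N. (1995). Tools from higher algebra. In \emph{Handbook of Combinatorics}, 1749--1783. Elsevier.
\item Ararat, \c{C}., Ulus, F., and Umer, M. (2023). Convergence analysis of a norm minimization-based convex vector optimization algorithm. arXiv:2302.08723.
\item Bergou, E., Diouane, Y., and Kungurtsev, V. (2020). Complexity iteration analysis for strongly convex multi-objective optimization using a Newton path-following procedure. arXiv:2004.02979.
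\item Bornemann, F. A. and Deuflhard, P. (1996). The cascadic multigrid method for elliptic problems. \emph{Numer. Math.}, 75, 135--152.
\item Cristofari, A., De Santis, M., Lucidi, S., and Liuzzi, G. (2025). Worst-case complexity of high-order algorithms for Pareto-front reconstruction. arXiv:2506.11929.
\item Davis, P. J. (1963). \emph{Interpolation and Approximation}. Blaisdell.
\item Doikov, N., Chayti, E. M., and Jaggi, M. (2023). Second-order optimization with lazy Hessians. In \emph{ICML 2023}.
\item Dong, Q., Grigas, P., and Gupta, V. (2025). Beyond discretization: Learning the optimal solution path. In \emph{AISTATS 2025}. arXiv:2410.14885.
\item Ehrgott, M. (2005). \emph{Multicriteria Optimization}, 2nd ed. Springer.
\item Ehrgott, M., Ide, J., and Sch\"obel, A. (2014). Minmax robustness for multi-objective optimization problems. \emph{European J. Oper. Res.}, 239, 17--31.
\item Fliege, J., Gra\~na Drummond, L. M., and Svaiter, B. F. (2009). Newton's method for multiobjective optimization. \emph{SIAM J. Optim.}, 20, 602--626.
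\item Fliege, J. and Svaiter, B. F. (2000). Steepest descent methods for multicriteria optimization. \emph{Math. Methods Oper. Res.}, 51, 479--494.
\item Giesen, J., M\"uller, J., Laue, S., and Swiercy, S. (2012). Approximating concavely parameterized optimization problems. In \emph{NIPS 2012}.
\item Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Klamroth, K. and Tind, J. (2007). Constrained optimization using multiple objective programming. \emph{J. Global Optim.}, 37, 325--355.
\item Kumar, S., Mahato, N. K., Ansary, M. A. T., and Ghosh, D. (2023). A quasi Newton method for uncertain multiobjective optimization problems via robust optimization approach. arXiv:2310.07226.
\item Kuroiwa, D. and Lee, G. M. (2012). On robust multiobjective optimization. \emph{Vietnam J. Math.}, 40, 305--317.
\item Ledoux, M. (2001). \emph{The Concentration of Measure Phenomenon}. American Mathematical Society.
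\item Liu, H. and Grigas, P. (2023). New methods for parametric optimization via differential equations. arXiv:2306.08812.
\item Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.}, 29, 341--346.
\item Nemirovski, A. S. and Yudin, D. B. (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.
\item Nesterov, Yu. (2004). \emph{Introductory Lectures on Convex Optimization}. Kluwer.
\item Povalej, \v{Z}. (2014). Quasi-Newton's method for multiobjective optimization. \emph{J. Comput. Appl. Math.}, 255, 765--777.
\item Rote, G. (1992). The convergence rate of the sandwich algorithm for approximating convex functions. \emph{Computing}, 48, 337--361.
\item Roy, A., So, G., and Ma, Y.-A. (2023). Optimization on Pareto sets: On a theory of multi-objective optimization. arXiv:2308.02145.
\item Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133, 167--178.
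\end{list}
\end{document}
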